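# Tight Bounds on the Speedup of Multithreaded Computations on Linear Stacks Under Online Schedulers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much stack space fork-join programs need when calls use ordinary linear stacks, frames cannot move, and all stacks lie in one address space that is never remapped. Let $S_1$ be the sequential stack space. With $p$ processors and $K\cdot S_1$ words of address space, the best speedup that an online scheduler can guarantee on programs of parallelism at least $p$ is $\Theta(\min\{p,\log 2K\})$. Neither randomization nor higher parallelism helps. A guarantee of linear speedup at every nesting depth therefore takes $2^{\Theta(p)}\cdot S_1$ words, so the cactus stack problem has no solution in this model. Work stealing attains the bound, using a constant-time rule for choosing stacks.

## 1 Introduction

The scheduling of multithreaded computations has a well-developed theory, with bounds on time, space and cache misses [1, 2, 3, 4]. Consider a fork-join program with work $T_1$, span $T_\infty$ and sequential stack space $S_1$. Randomized work stealing (RWS) runs it on $p$ processors in expected time $O(T_1/p+T_\infty)$, with at most $p\cdot S_1$ words in live frames [3].

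This space bound counts words without assigning them addresses. Ordinary compiled code puts a callee's frame directly next to its caller's frame, and a frame cannot move, since there may be pointers into it. Lee, Boyd-Wickizer, Huang and Leiserson [6] formulated the *cactus stack problem*, which is to provide three things together: compatibility with such code, linear speedup on programs with enough parallelism, and a space bound close to $p\cdot S_1$. The known solutions rely on changing the virtual memory mapping [6, 10].

In this paper we show that without such a mechanism no online scheduler provides all three, and we find the exact tradeoff up to constant factors. The speedup that can be guaranteed is only *logarithmic* in the space. With $p\cdot S_1$ words, or even $p^{100}\cdot S_1$ words, it is $\Theta(\log p)$. Table 1 lists our bounds and the earlier ones.

Our bounds are worst-case bounds on address space. They do not apply to systems that move frames, change the calling convention, or reclaim physical pages by remapping. The hard programs are deeply nested. This is unavoidable, since $p\cdot D\cdot S_1$ words suffice at nesting depth $D$ [6].

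| Method | Address space | Worst-case speedup |
|---|---|---|
| RWS, a new stack for each steal [6] | $p\cdot D\cdot S_1$ | $\Theta(p)$ |
| Depth-restricted stealing [7] | $p\cdot S_1$ | $O(1)$ |
| RWS with the rule of Theorem 2.1 | $2^{p-1}\cdot S_1$ | $\Theta(p)$ |
| The same, on fewer processors | $K\cdot S_1$ | $\Omega(\min\{p,\log 2K\})$ |
| **Every online runtime (Theorem 2.2)** | $K\cdot S_1$ | $O(\min\{p,\log 2K\})$ |

*Table 1: Linear stacks in one fixed address space, for programs with $T_1/T_\infty=\Omega(p)$.*

### 1.1 Related Work

Cilk-5 [5] allocates the frames of parallel procedures from a heap, at the price that serial code cannot call them. Other systems keep one linear stack per processor and limit what a blocked processor may steal. Leapfrogging [9] allows only descendants of the awaited task, and depth-restricted stealing allows only deeper tasks. Sukha [7] gave a computation on which the depth restriction costs a factor of $\Omega(p)$.

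Lee et al. [6] surveyed these and other designs. One of them reuses the stacks of suspended ancestors, and they report that it can need $\Omega(p^2S_1)$ space. Their own solution gives each processor a private mapping of the stack region. Yang and Mellor-Crummey [10] instead unmap the unused pages of suspended stacks. The negative results above concern particular policies. We know of no earlier lower bound for all schedulers, nor of a depth-independent upper bound for linear stacks with linear speedup.

Our starting point is the work of Cole and Ramachandran [4] on *general schedulers*, which may steal from any position in a task queue. They showed that the cache miss bounds known for work stealing extend to all such schedulers. They also noted that a steal from the interior of a queue can force the victim to open additional execution stacks, and their analysis grants a new stack whenever one is needed. We ask how many stacks are needed, and whether a scheduler more general than work stealing can manage with few.

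### 1.2 Overview of Our Results

A suspended frame may be tiny, and yet need a large free area next to it when it resumes. Its descendants can use this area safely, since they finish first. Any other task that uses the area may delay it.

Our upper bound reuses the stacks of ancestors, as in [6, 9]. The new ingredient is to index the stacks by the vertices of a hypercube and to let each thief flip one coordinate. This relies on steals being made from the head of the queue. For the general schedulers of [4], we show that no deterministic online rule can bound the space without delaying the schedule, even on two processors.

Our main result is the lower bound. The hard program is a long chain of nested calls with serial side tasks. Now and then, the apparent chain is a dead end, and the real chain continues from a side task. A fast scheduler places the frames of the dead end before it learns this. These frames then stay suspended for a long time, and the chain must move to other memory. A long stretch of the chain is therefore spread over several times as much memory as a short one.

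A long stretch then serves as a dead end at the next scale. The memory is multiplied at each scale, while all scales hold equal shares of the work. With $\Theta(\log K)$ scales the memory must fail to grow at one of them, and there the scheduler gets only constant speedup. This last step is an increment argument of the kind familiar from the regularity lemma [8].

*Organization of the Paper.* Section 2 gives the model, the theorems and their consequences. Section 3 treats work stealing, and Section 4 treats general schedulers. Section 5 proves the lower bound.

## 2 Our Main Theorems

A *program* is a finite tree of procedure *invocations*. Each invocation has a frame size, and a sequence of unit-time instructions that ends with a return. Every other instruction is of one of three kinds:

- an *ordinary step*;
- a *call*, which creates one child and waits for it to return;
- a *fork*, which creates a left and a right child that may run in parallel, and waits for both.

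The work $T_1$ is the number of instructions. The span $T_\infty$ is the length of a longest chain of dependent instructions, and the parallelism is $T_1/T_\infty$. The depth $D$ is the largest number of invocations on a path from the root, and $S_1$ is the largest total frame size on such a path. The speedup is $T_1$ divided by the expected running time. Logarithms are to base 2 unless indicated, and $K$ is a positive integer.

**Definition 2.1 (Linear-stack runtime).** A *runtime* with $p$ processors and space $K\cdot S_1$ executes each instruction once, respecting the dependencies, with at most $p$ instructions per time step. It gives each invocation a frame, which is an interval of the required size in $\{0,\dots,KS_1-1\}$, subject to three rules.

1. A frame is allocated after its invocation is created and before the invocation's first instruction. It is then *live*, at a fixed address, until the invocation returns.
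2. Live frames are disjoint.
3. The frame of a called invocation begins at the first address after its caller's frame.

The runtime is *online* if its decisions depend only on $p$, $K$, $T_1$, $S_1$, its random bits, and the instructions executed so far, including the frame sizes of the invocations they create.

Nothing else is required. A runtime may put a forked frame anywhere, postpone any instruction or allocation, and move work between processors at no cost. A deadlocked execution has infinite running time.

Our first theorem gives a space bound for work stealing that does not depend on the depth.

**Theorem 2.1.** *Every work-stealing execution on $p$ processors can be carried out in space $2^{p-1}\cdot S_1$. The addresses are chosen online, with $O(1)$ additional operations per steal, and nothing is postponed. Consequently, there is a randomized online runtime with space $K\cdot S_1$ and expected time*
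$$O\!\left(\frac{T_1}{\min\{p,\log 2K\}}+T_\infty\right).$$

Our second theorem shows that no online runtime does better. The main case is $r=2$. Larger values of $r$ give smaller programs.

**Theorem 2.2.** *Let $r\ge2$ be an integer, let $k=\lceil64\log_r 2K\rceil$, and let $n\ge65\,r\log 2K$ be a multiple of 8. There is a distribution on programs, all with the same $S_1$, the same work $T_1=n^{O(k)}$, and parallelism $\Omega(n)$, on which every online runtime with space $K\cdot S_1$ takes expected time*
$$\Omega\!\left(\frac{T_1}{r^2k}\right).$$
*This holds for randomized runtimes and for any number of processors, with absolute constants. For $r=2$ the bound is $\Omega(T_1/\log 2K)$.*

The proof uses Rule 3 only for calls in which neither the caller nor the callee has a fork instruction. Thus it also covers systems that compile parallel procedures specially and keep the usual convention for serial code.

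Our third theorem shows that Theorem 2.1, unlike the cache miss bounds in [4], does not extend to general schedulers.

**Theorem 2.3.** *Consider a deterministic online rule that chooses frame addresses for a schedule that it does not control and may not delay. For every $K$, there are a program and a general schedule on two processors for which the rule cannot satisfy Definition 2.1 in space $K\cdot S_1$.*

### 2.1 Analysis of Specific Space Bounds

By averaging, for each runtime some single program in Theorem 2.2 has the stated expected time. We obtain the following conclusions for online runtimes.

**The tradeoff.** Fix any $\Pi\ge p$. The best speedup that can be guaranteed in space $K\cdot S_1$ on all programs of parallelism at least $\Pi$ is $\Theta(\min\{p,\log 2K\})$. This follows from Theorem 2.1, and from Theorem 2.2 with $r=2$ and $n$ large.

**Linear speedup.** Suppose that space $K\cdot S_1$ suffices for expected time $O(T_1/p+g(p)T_\infty)$ on all programs, where $g$ is any function. Taking $r=2$ and $n\ge p\,g(p)$ gives $\log 2K=\Omega(p)$.

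**Polynomial space.** Let $K\le p^c$, and let $\epsilon>0$ be a constant. Taking $r=\lceil p^{\epsilon/2}\rceil$ gives $k=O(1)$. Hence there are programs with work $p^{O(1)}$ and parallelism at least $p$ on which the speedup is $O(p^\epsilon)$. Since $D\le T_1$, the space bound $p\cdot D\cdot S_1$ cannot be improved to $p^{O(1)}D^{o(1)}S_1$ while keeping time $O(T_1/p+T_\infty)$.

**Observation.** The restriction to online runtimes is needed. A runtime that knows which child of each fork has more work can keep that child on its parent's stack and give the other child a new stack. Under work stealing the live frames lie on at most $p$ paths from the root [3], so $p(1+\log T_1)$ stacks then suffice.

## 3 Scheduling Parallel Tasks

We use the form of work stealing described in [4]. Each processor has a task queue. At a fork, it puts the right child at the rear of its queue and starts the left child. On finishing a forked child, it resumes the parent if the other child has already finished, with ties broken arbitrarily. Otherwise it takes the task at the rear of its queue, or becomes idle if there is none.

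An idle processor may *steal* the task at the head of another queue. We call a fork *stolen* if its right child is stolen. With random victims the expected time is $O(T_1/p+T_\infty)$ [2, 3].

**Fact 3.1.** *(a) No steal occurs inside the left child of a fork while its right child is in a queue. (b) Before the program ends, a processor becomes idle exactly when it is the first to finish a child of a stolen fork.*

*Proof.* Until a steal occurs inside the left child, that child is run only by the processor that executed the fork, and its tasks are queued behind the right child. This gives (a). It also shows that while a task is in a processor's queue, the processor is inside that task's left sibling.

If a fork is not stolen, one processor runs the left child and then starts the right child. Whoever finishes the right child resumes the parent, so no processor becomes idle at this fork.

Now let a processor finish a child of a stolen fork. Any task in its queue would have a left sibling containing this stolen fork, contrary to (a). So the queue is empty, and the processor becomes idle exactly if it finished first. ∎

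### 3.1 Stack Space Under Work-stealing

*Proof of Theorem 2.1.* Divide the memory into stacks of $S_1$ words, one for each label in $\{0,1\}^{p-1}$. On whichever stack a frame is placed, its offset is the total frame size of its proper ancestors. It remains to choose the labels.

There are $p-1$ *tokens*, one for each coordinate. Initially each of the $p-1$ idle processors holds one. The root has the all-zero label.

- A child that is not stolen receives its parent's label.
- A thief holding token $i$ gives the stolen child its parent's label with bit $i$ flipped, and leaves the token at the fork.
- The first processor to finish a child of that fork picks up the token.

By Fact 3.1(b), every idle processor holds a token. Rules 1 and 3 clearly hold, so we check Rule 2.

Let $v$ and $w$ be distinct live invocations. If one is an ancestor of the other, their offsets are disjoint. Otherwise they lie inside the two children of some fork $f$, and both children are live. Hence $f$ was stolen, say with token $i$, and this token has stayed at $f$ ever since.

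Every steal inside either child came after the steal at $f$; for the left child this is Fact 3.1(a). Thus none of these steals used token $i$. Bit $i$ is therefore constant inside each child, and it differs between them. So $v$ and $w$ are on different stacks.

For the last claim, run RWS on $\min\{p,1+\lfloor\log K\rfloor\}$ processors. ∎

## 4 General Schedulers

A *general schedule* follows the rules of Section 3, except that a thief may take any task in a queue. If the thief leaves tasks ahead of the one it takes, the steal is *deep*, and those tasks are *pseudo-stolen* [4]. The victim may then start a pseudo-stolen task while its left sibling is still live.

### 4.1 Links and Zones

Both negative results use the following construct. It depends on an integer $F$, chosen later.

**Definition 4.1 (Probe, link).** A *probe* is a call to an invocation that has an $F$-word frame and performs $F$ ordinary steps. A *link* is an invocation with a one-word frame that makes a probe, then an *inner call*, then a second probe, and returns.

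In all our programs, the root first calls an invocation with a frame of $2F-1$ words, which returns at once. Apart from this frame and the frames of probes, all frames have one word. The depth is at most $F$. Thus $S_1=2F$. We divide the memory into $2K$ *zones* of $F$ consecutive addresses each.

**Lemma 4.2.** *Let $u$ and $v$ be distinct links whose frames are in the same zone. Suppose that throughout the first probe of $v$, the link $u$ is live and has not begun its second probe. Then the frame for the second probe of $u$ cannot be allocated until $v$ returns.*

*Proof.* Let $x_u$ and $x_v$ be the addresses of the two links. They are live together, so $0<|x_u-x_v|<F$. The first probe of $v$ occupies $x_v+1,\dots,x_v+F$ while $u$ is live. Hence $x_u<x_v$. The second probe of $u$ needs $x_u+1,\dots,x_u+F$, and this range contains $x_v$. ∎

### 4.2 Stack Space for General Schedulers

*Proof of Theorem 2.3.* Let $F=2^{2K+2}$, and call the processors $P$ and $P'$. As the rule is deterministic, we may build the program and the schedule in response to its choices. A processor that we wish to keep in place executes ordinary steps.

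We prove the following claim by induction on $z\ge1$. Suppose that $P$ is running and $P'$ is idle. Using at most $2^{z+1}-2$ further levels of nesting, we can make the rule fail, or else reach a state in which:

- $P'$ is idle, and the queue of $P$ is as it was;
- all new invocations have returned, except for the current invocation of $P$ and its ancestors;
- the new links among these ancestors occupy at least $z$ zones.

For $z=1$, let $P$ call a link and enter its inner call.

To pass from $z$ to $z+1$, first apply the claim for $z$, obtaining a set $U$ of zones. We may assume that $|U|=z$. Let $P$ fork, with children $A$ and $B$. Apply the claim for $z$ again inside the left child $A$, obtaining a set $U'$. If $U'\not\subseteq U$, let $P'$ steal $B$ and finish it at once, and we are done.

Otherwise $U'=U$. Let $P$ fork again, and let $P'$ take the new right child by a deep steal. Now $P$ finishes the new left child and starts the pseudo-stolen task $B$. There it calls a link $v$ and enters its inner call.

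Next, $P'$ finishes its task and returns through all the live invocations of $A$, making the second probe of each link. If the zone of $v$ is in $U'$, the rule fails by Lemma 4.2. Otherwise $P'$ finishes $A$ and becomes idle, and $v$ supplies a zone outside $U$.

The nesting used is at most $2(2^{z+1}-2)+2=2^{z+2}-2$, which proves the claim. For $z=2K+1$ the rule must fail, and the depth is less than $F$. ∎

## 5 The Lower Bound Analysis

We now prove Theorem 2.2. In contrast to Section 4, the runtime controls the schedule and may wait or randomize. The program cannot respond to its choices.

### 5.1 Gadgets and Traps

Given $r$, $k$ and $n$ as in the theorem, set
$$y=8r^2,\qquad N=yn,\qquad F=4nN^k,\qquad \ell_j=nFN^{j-1},\qquad L_j=n\ell_j .$$
Note that $k\le65\log 2K\le n/2$.

We write $\mathrm{work}(t)$ for $t$ ordinary steps, and $\mathrm{fork}(A\parallel B)$ for a fork whose children run the code $A$ and $B$ respectively, and then return. A gadget is a piece of code with one *hole* $\square$, into which further code is inserted. To *nest* a sequence of such pieces is to put each one in the hole of the one before.

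**Definition 5.1 (Gadgets).** A level 0 gadget $G_0[\square]$ is a call to a link whose inner call runs $\square$. For $1\le j\le k$ there are two kinds of level $j$ *cells*:
$$\begin{aligned}
\text{ordinary:}\quad&\mathrm{fork}\big(\,\mathrm{work}(\ell_j)\ \parallel\ G_{j-1}[\square]\,\big),\\
\text{trap:}\quad&\mathrm{fork}\big(\,\mathrm{work}(\ell_j);\square\ \parallel\ G_{j-1}[\mathrm{work}(L_j)];\mathrm{work}(L_j)\,\big).
\end{aligned}$$
In a trap, the copy of $G_{j-1}$ is the *dead end*. The work in the dead end's hole is the *tail*, and the work after the dead end is the *coda*.

A *stage* consists of $n$ nested cells. One of them, in a uniformly random position, is a trap, and the others are ordinary. A level $j$ gadget $G_j[\square]$ consists of $y$ nested stages. The trap positions of all stages, in all copies, are independent.

After its initial call, the root of our program runs $n$ nested level $k$ gadgets, with $\mathrm{work}(1)$ in the last hole.

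**Lemma 5.2.** *For every choice of the trap positions, the depth is at most $F$, the work has the same value $T_1=\Theta(kn^2FN^k)=n^{O(k)}$, and $T_\infty=O(T_1/n)$.*

*Proof.* A level $j$ gadget has $N$ cells, of which $y$ are traps. The counts below exclude the contents of its hole.

The nesting $h_j$ that it adds satisfies $h_0=2$ and $h_j\le N(h_{j-1}+1)$. So $h_j\le4N^j-2$, and the depth is at most $1+nh_k\le F$.

Its work $w_j$ satisfies $w_0=\Theta(F)$ and
$$w_j=N(w_{j-1}+\ell_j+3)+2yL_j=N(w_{j-1}+3\ell_j+3).$$
Thus $w_k=\Theta(knFN^k)$. This gives the value of $T_1$, which is $n^{O(k)}$ because $N\le n^3$.

A chain of dependent instructions that passes through the hole has at most $e_j$ instructions in the gadget, where $e_0=O(F)$ and $e_j=N(e_{j-1}+2)+y\ell_j$. Since $y\ell_j=FN^j$, we have $e_j=O((j+1)FN^j)$.

An arbitrary chain passes through the holes of some initial cells, and enters at most one further cell. Its length is therefore at most $d_j$, where $d_0=O(F)$ and $d_j=e_j+d_{j-1}+2L_j+2$. Since $L_j\le nFN^j$, we have $d_k=O(nFN^k)$. Hence $T_\infty=O(ne_k+d_k)=O(knFN^k)=O(T_1/n)$. ∎

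We may assume that the runtime terminates with probability 1, since otherwise its expected time is infinite.

### 5.2 Zone Sets and Delays

The *subgadgets* of a level $j\ge1$ gadget are the level $j-1$ gadgets in its ordinary cells. There are $m=y(n-1)$ of them; dead ends are not included.

The *path links* of a gadget are those of its links that are ancestors of its hole. A level 0 gadget has one path link. At higher levels, the path links are those of the subgadgets.

A piece of code is *in progress* from its first instruction to its last, counting the instructions of the invocations it creates.

**Definition 5.3 (Zone set, delay).** Fix an execution and a gadget $X$. The *zone set* $Z(X)$ is the set of zones containing the frames of the path links of $X$. The *delay* $t(X)$ is the number of time steps in which $X$ is in progress and its hole is not.

The $n$ gadgets of level $k$ are called *main*, and so is every subgadget of a main gadget. There are exactly $nm^{k-j}$ main gadgets of level $j$, and each lies inside the hole of the one before. Their delays therefore count disjoint sets of time steps. So for each $j$, the running time $T$ satisfies
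$$T\ \ge\sum_{X\text{ main, of level }j}t(X).\tag{1}$$

**Definition 5.4 (Pinned zones).** For a stage $\sigma$, let $E(\sigma)$ be the set of zones that contain both of the following:

- a path link of the gadget in some ordinary cell of $\sigma$;
- a path link of the dead end of $\sigma$ that was allocated before the hole of the trap of $\sigma$ began.

**Lemma 5.5.** *Let $X$ be a level $j\ge1$ gadget with $t(X)<L_j$. Then the sets $E(\sigma)$ for the stages of $X$ are pairwise disjoint subsets of $Z(X)$.*

*Proof.* They are subsets of $Z(X)$ by definition. Suppose that a zone lies in both $E(\sigma)$ and $E(\sigma')$, where $\sigma$ is the outer stage. This zone contains a path link $u$ of the dead end of $\sigma$, allocated before the hole of the trap of $\sigma$ began. It also contains a path link $v$ of $X$ that lies in $\sigma'$, and hence inside that hole. So $u$ is allocated before $v$ starts.

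The first probe of $v$ ends before the hole of $X$ begins. As $t(X)<L_j$, the tail of $\sigma$ has not ended by then. Thus $u$ is live, and has not begun its second probe, throughout the first probe of $v$.

By Lemma 4.2, $u$ returns after $v$ does. Now $v$ returns after the hole of $X$ ends, and the coda of $\sigma$ begins after $u$ returns. All $L_j$ steps of the coda therefore count toward $t(X)$, a contradiction. ∎

### 5.3 Analyzing a Stage

We next show that a fast runtime cannot keep the pinned set small compared with the zone sets of the subgadgets. This is the only place where we use that the runtime is online.

Call a level $j\ge1$ gadget $X$ *slow* if $t(X)\ge L_j/8$. Call a stage $\sigma$ of $X$ *good* if $X$ is slow, or if at least $n/8$ of the subgadgets $Y$ in $\sigma$ satisfy
$$|Z(Y)|\le\max\big\{|Z(X)|/r,\ 2r\,|E(\sigma)|\big\}.\tag{2}$$

**Lemma 5.6.** *Fix the random bits of the runtime and the trap positions of all stages other than $\sigma$. Then $\sigma$ is good for at least $n/2$ of its $n$ trap positions.*

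*Proof.* Let $\mathcal E_a$ be the execution in which the trap of $\sigma$ is in position $a$. We use $\mathcal E_n$ as a reference. In $\mathcal E_n$, let $f_i$ be the time step of the fork of the $i$-th cell of $\sigma$. For $i<n$, let $Z_i$ be the zone set of the gadget in that cell, and let $U_i=Z_1\cup\dots\cup Z_{i-1}$.

*Comparing the executions.* Let $a<n$. The programs for positions $a$ and $n$ differ only at, or after, one of two instructions:

- the instruction following $\mathrm{work}(\ell_j)$ in the left child of cell $a$;
- the first instruction in the hole of the gadget of cell $a$.

In $\mathcal E_n$, the former is executed no earlier than step $f_a+\ell_j+1$, and the latter is executed at step $f_{a+1}$. As the runtime is online, $\mathcal E_a$ and $\mathcal E_n$ agree at all steps before $\min\{f_a+\ell_j+1,\ f_{a+1}\}$.

In particular, $f_1,\dots,f_a$ and $Z_1,\dots,Z_{a-1}$ have the same values in $\mathcal E_a$. Hence $U_a\subseteq Z(X)$ in $\mathcal E_a$.

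Suppose also that $f_{a+1}\le f_a+\ell_j$. All path links of the gadget in cell $a$ are allocated before step $f_{a+1}$. So in $\mathcal E_a$ the dead end has zone set $Z_a$, and its path links are allocated before the hole of the trap begins. Thus
$$f_{a+1}\le f_a+\ell_j\quad\Longrightarrow\quad Z_a\cap U_a\subseteq E(\sigma)\ \text{ in }\mathcal E_a.\tag{3}$$

*Discarding positions.* Call an index $i<n$

- *late* if $f_{i+1}-f_i>\ell_j$;
- *thin* if $|Z_i|\le|U_i|/r$;
- *fresh* if $|Z_i\setminus U_i|>|U_i|/(2r)$.

Each fresh index after the first multiplies the size of the union by more than $1+1/(2r)$. Since $(1+1/(2r))^{2r}\ge2$ and there are $2K$ zones, at most $1+2r\log 2K\le n/8-1$ indices are fresh.

We discard four sets, each of at most $n/8$ positions: the fresh indices together with $n$; the indices $1,\dots,n/8$; the first $n/8$ late indices; and the first $n/8$ thin indices. If there are fewer late or thin indices, we discard all of them. Let $a$ be any of the at least $n/2$ remaining positions. We show that $\sigma$ is good in $\mathcal E_a$.

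*Case 1: $a$ is late.* At least $n/8$ smaller indices are late, so $f_a-f_1>n\ell_j/8=L_j/8$. The hole of $X$ has not begun by step $f_a$. Hence $X$ is slow.

*Case 2: $a$ is thin.* At least $n/8$ indices $i<a$ are thin. Each has $|Z_i|\le|U_a|/r\le|Z(X)|/r$, which gives (2).

*Case 3: $a$ is neither late nor thin.* Since $a$ is not fresh either, (3) gives
$$|E(\sigma)|\ge|Z_a|-|Z_a\setminus U_a|\ge\frac{|U_a|}{2r}.$$
Each of the $a-1\ge n/8$ indices $i<a$ then has $|Z_i|\le|U_a|\le2r|E(\sigma)|$, which again gives (2). ∎

### 5.4 Overall Analysis

For a gadget $X$ of level at least 1, define its *gain* by
$$\gamma(X)=\frac1m\sum_{Y}\log\frac{|Z(X)|}{|Z(Y)|},$$
where $Y$ ranges over the subgadgets of $X$. Every term is nonnegative, since $\emptyset\ne Z(Y)\subseteq Z(X)$.

**Lemma 5.7.** *Let $g(X)$ be the fraction of the stages of $X$ that are good. Let $s(X)=1$ if $X$ is slow, and $s(X)=0$ otherwise. Then*
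$$\gamma(X)\ge\Big(g(X)-\frac14-s(X)\Big)\frac{\log r}{8}.$$

*Proof.* We may assume that $X$ is not slow and that $g(X)>1/4$, since otherwise the right side is at most 0.

By Lemma 5.5, at most $y/4$ stages have $|E(\sigma)|>4|Z(X)|/y$. As $y=8r^2$, every other stage has $2r|E(\sigma)|\le|Z(X)|/r$. By (2), at least $(g(X)-1/4)\,y$ stages each contain $n/8$ subgadgets with $|Z(Y)|\le|Z(X)|/r$. Each such subgadget contributes at least $(\log r)/m\ge(\log r)/(yn)$ to the gain. ∎

*Proof of Theorem 2.2.* The properties of the programs are given by Lemma 5.2, so it remains to bound the time.

Let $\Phi_j$ be the average of $\log|Z(X)|$ over the main gadgets of level $j$. Then $\Phi_0=0$ and $\Phi_k\le\log 2K$. Each gadget of level $j\ge 1$ has exactly $m$ subgadgets, so $\Phi_j-\Phi_{j-1}$ is the average gain of the main gadgets of level $j$.

Whether a gadget is main depends only on trap positions at higher levels. Hence, by Lemma 5.6, the average of $g(X)$ over the main gadgets of level $j$ has expectation at least $1/2$. Let $q_j$ be the expected fraction of these gadgets that are slow. Lemma 5.7 gives
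$$\log 2K\ \ge\ \sum_{j=1}^k\mathbf E[\Phi_j-\Phi_{j-1}]\ \ge\ \frac{\log r}{8}\sum_{j=1}^k\Big(\frac14-q_j\Big).$$
Since $k\ge64\log_r 2K$, the last sum is at most $k/8$. So $q_j\ge1/8$ for some level $j$.

We apply (1) at this level. As $k\le n/2$, we have $m^{k-j}\ge(1-1/n)^kN^{k-j}\ge N^{k-j}/2$. Therefore
$$\mathbf E[T]\ \ge\ \frac18\cdot nm^{k-j}\cdot\frac{L_j}{8}\ \ge\ \frac{n^3FN^{k-1}}{128}\ =\ \frac{n^2FN^k}{128\,y}.$$
By Lemma 5.2, this is $\Omega(T_1/(ky))=\Omega(T_1/(r^2k))$. ∎
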